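# The Cost of Hiding Near Misses in Attribute-by-Attribute Rule Tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kantarcıoğlu and Clifton showed how an untrusted third site can test secret rules against a secret record that is encoded one attribute at a time. Their third site learns how many literals of each rule are satisfied. This paper studies the cost of hiding that number from a computationally unbounded site.

For $v$ binary attributes, encoded separately and sent in a public order, error and leakage at most $2^{-\lambda}$ cost $\Theta(v\log\min\{v,\lambda\})$ bits per rule. The standard protocols use $O(v\min\{\log v,\lambda\})$ bits. With no error and no leakage, the data owner must send $(1-o(1))v\log v$ bits even if the order of the $v$ encodings is secret, and this is attained. If each attribute may be split into several secretly reordered pieces, $O(v)$ bits give zero error and leakage $v^{-c}$ for any constant $c$.

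**Keywords:** Privacy, Classification, Private Simultaneous Messages, Lower Bounds

## 1. INTRODUCTION

A government site $G$ screens passengers using secret rules, each a conjunction of $v$ literals. A second site $D$ holds the passenger records. In the protocol of Kantarcıoğlu and Clifton [14], $D$ turns each attribute into a token, scrambles the tokens, and sends them to an untrusted, non-colluding site $C$. Using a message from $G$, site $C$ decides whether a rule fires. With truly random pads, this takes $O(v)$ bits per rule for binary attributes and never errs.

Site $C$ also learns how many literals are satisfied. It can therefore distinguish a passenger who barely escaped a rule from one who came nowhere near it. The authors acknowledge this disclosure, and they ask for lower bounds and for the trade-off between cost and privacy.

We address these questions for protocols that encode attributes separately and are meant to tell $C$ only whether the rule fires. Privacy is information-theoretic, and logarithms are to base 2 unless written $\ln$. For binary attributes we prove the following.

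- **Public order.** Error and leakage at most $2^{-\lambda}$ cost $\Theta(v\log\min\{v,\lambda\})$ bits (Corollary 4.3). In particular, $\Theta(\log\log v)$ bits per attribute are necessary and sufficient for inverse polynomial error and leakage. The standard protocols use $\Theta(\log v)$.
- **Perfect security.** With one token per attribute, zero error and zero leakage force $D$ to send $v\log v-O(v\log\log v)$ bits, whether or not the tokens are scrambled (Theorem 4.4).
- **Scrambled order.** Scrambling a constant number of tokens per attribute gives zero error and leakage $v^{-c}$ with $O(v)$ bits, for any constant $c$ (Theorem 3.3). By the first result, no public-order protocol can do this.

The lower bounds count only the bits sent by $D$. The message of $G$ may have any form and any length.

## 2. RELATED WORK

### 2.1 Private Simultaneous Messages

The model is due to Feige, Kilian and Naor [8] and is now called private simultaneous messages (PSM). Once the rule is fixed, a public-order test on binary attributes is a $v$-party PSM protocol for AND. Our public-order bounds, both upper and lower, hold for that problem too.

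Two protocols are standard. Party $j$ holds a bit $e_j$, and the referee must decide whether $e=0$.

1. Party $j$ sends $P_j+\alpha e_j$ modulo a prime $v<p\le 2v$. The pads $P_j$ are uniform subject to having sum zero, and $\alpha$ is uniform and nonzero [8; 12]. There is no error and no leakage.
2. Party $j$ sends $P_j+\alpha_je_j$ in $\mathbb F_2^\lambda$, with zero-sum pads and independent uniform $\alpha_j$. The error is $2^{-\lambda}$.

We know of no earlier upper or lower bound of order $\log\lambda$ per party.

Applebaum et al. [2] prove linear lower bounds for two-party PSM. With many parties, Nečiporuk's method gives nearly quadratic bounds for some functions [4; 5]. It gives only a linear bound for AND, which has at most two subfunctions on any block. Shinagawa and Nuida [17] settle several small functions and give explicit lower bounds for AND.

The closest recent work is by Ball, Crawford-Kahrl, Podolskii and Prior [3], who study symmetric functions and recall the first protocol above. We have seen only part of that paper. We therefore claim no priority for the binary, public-order case of Theorem 4.4, which it may overlap.

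### 2.2 Tools

Our main protocol uses Kilian's idea of randomizing a group product [15]. Computing AND by randomized modular counting also appears in circuit complexity [11]. The rank argument in Lemma 4.1 descends from work on Sperner capacity [1; 6; 7], and applying Brunn–Minkowski to down-closed sets is a familiar device [10].

We use three published results. The *Brunn–Minkowski inequality* states that
$$\mathrm{vol}(U+U')^{1/v}\ge \mathrm{vol}(U)^{1/v}+\mathrm{vol}(U')^{1/v}$$
for nonempty compact $U,U'\subset\mathbb R^v$. The *Loomis–Whitney inequality* [16] states that $|X|^{v-1}\le\prod_j|X_{-j}|$ for a finite set $X$ of $v$-tuples, where $X_{-j}$ is the projection that deletes coordinate $j$. The third result concerns the split-and-mix protocol of [13].

**THEOREM 2.1** [9]. *Split each of $n\ge2$ elements of $\mathbb F_p$ independently into $N$ uniform additive shares, and reveal the multiset of all shares. For a suitable $N=O(1+(\sigma+\log p)/\log n)$, any two inputs with the same sum give distributions at statistical distance at most $2^{-\sigma}$.*

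## 3. TESTING A RULE WITHOUT REVEALING THE COUNT

### 3.1 Problem Statement

Site $D$ holds $x\in\mathbb Z_K^v$, where $K,v\ge2$. Site $G$ holds a rule $L=(L_1,\dots,L_v)$ with $L_j\subseteq\mathbb Z_K$. The rule *fires* if $x_j\in L_j$ for every $j$. This covers equalities, don't cares and negations. Our lower bounds use only equalities.

The two sites share a random string $\omega$ with finite support, unknown to $C$, which includes all their coins. In a *rule test*, $G$ sends a message $z(L,\omega)$ and $D$ sends one *token* $\tau_j(x_j,\omega)\in\Sigma_j$ for each attribute. Site $C$ then accepts or rejects. Its decision may be taken to be deterministic, since any coins can be included in $z$.

- In *public order*, the tokens arrive as $(\tau_1,\dots,\tau_v)$.
- In *scrambled order*, the alphabets $\Sigma_j$ coincide and the tokens are rearranged by a permutation determined by $\omega$.

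The test has *error* at most $\delta$ if, on every input, $C$ decides wrongly with probability at most $\delta$. It has *leakage* at most $\varepsilon$ if any two inputs with the same outcome give $C$ views at statistical distance at most $\varepsilon$. The cost to $D$ is $\sum_j\log|\Sigma_j|$.

Set $e_j=1$ if literal $j$ fails and $e_j=0$ otherwise. The number to be hidden is $t=\sum_je_j$.

### 3.2 Working with Failure Bits

Neither $D$ nor $G$ knows $e_j$. A standard encrypted table lets them proceed as if they did.

**LEMMA 3.1.** *Let $Y$ be a fixed-length list of symbols from $\mathbb Z_q$. Suppose each place holds a function of $\omega$ and a single bit $e_j$, where $j$ may depend on $\omega$. Then $D$ and $G$ can deliver $Y$ to $C$ and reveal nothing further. For each place, $D$ sends a token with $Kq$ possible values and $G$ sends $K$ symbols.*

*Proof.* For each place, the sites share a fresh uniform shift $s\in\mathbb Z_K$ and fresh uniform pads $\kappa_i\in\mathbb Z_q$, $i\in\mathbb Z_K$. Site $D$ sends $(i,\kappa_i)$ with $i=x_j+s$. For each $i'$, site $G$ sends $\kappa_{i'}$ plus the symbol that the place would hold if $x_j=i'-s$.

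Site $C$ recovers the symbol from entry $i$. The index $i$, the pad $\kappa_i$ and the other $K-1$ entries are jointly uniform and independent of $\omega$, on every input. ∎

### 3.3 Protocol for Public Order

A counter modulo a prime $p\approx\lambda$ detects every failure count with $0<t<p$. For larger $t$, throw the literals into about $\lambda$ random bins. Some bin then almost certainly holds an odd number of failures.

Protocol 1 combines these two tests without revealing which one succeeded. Each literal touches only the counter and one bin, which keeps its symbol short.

---

**Protocol 1** Rule test with short tokens

**Require:** $r=2\lambda+2$, a prime $r<p\le2r$, and $V=\mathbb F_p^2$.

**At sites $D$ and $G$, using shared randomness:**

1. Choose a uniform ordered basis $(\alpha,\beta)$ of $V$.
2. For each $j$, choose a bin $h_j\in\{1,\dots,r\}$, a sign $\rho_j\in\{\pm1\}$ and a pad $P_j\in V$, uniformly and independently.
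3. If $j$ is the least member of its bin $B$, let $P_j^-=\beta\prod_{i\in B}\rho_i$. Otherwise let $P_j^-$ be the pad of the preceding member of $B$.
4. Choose $P'_1,\dots,P'_v\in V$ uniformly subject to $\sum_jP'_j=\sum_B(\beta-P_{\max B})$. Sums over $B$ run over the nonempty bins.
5. Using Lemma 3.1, deliver the symbols $(h_j,s_j,w_j,u_j)$, where
$$s_j=\rho_j(-1)^{e_j},\qquad w_j=P_j-s_jP_j^-,\qquad u_j=P'_j+e_j\alpha .$$

**At site $C$:**

6. For each nonempty bin $B$, set $U_B=0$. Then update $U_B\leftarrow s_jU_B+w_j$ for $j\in B$ in increasing order.
7. Accept if and only if $Z=\sum_ju_j+\sum_BU_B$ is zero.

---

### 3.4 Security of the Protocol

**THEOREM 3.2.** *For integers $v,\lambda\ge2$, Protocol 1 has error and leakage at most $2^{-\lambda}$. Each symbol takes $O(\lambda^5)$ values, independently of $v$.*

*Proof.* A symbol takes at most $2rp^4\le32r^5$ values.

*The value computed.* By induction, after member $j$ of bin $B$ has been processed,
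$$U_B=P_j-\beta\prod_{i\in B}\rho_i\prod_{i\in B,\ i\le j}s_i .$$
The final value is thus $P_{\max B}-(-1)^{t_B}\beta$, where $t_B$ counts the failures in $B$. If $o$ is the number of bins with $t_B$ odd, then
$$Z=t\alpha+2o\beta. \tag{1}$$

If $t=0$, then $Z=0$. For $t>0$, call $h$ *bad* if $p\mid t$ and $o=0$. Suppose $h$ is not bad. Since $p$ is odd and $o\le r<p$, the pair $(t,2o)$ is nonzero modulo $p$. Given such an $h$, the vector $Z$ is therefore uniform on $V\setminus\{0\}$.

*Error.* A bad $h$ is possible only when $t\ge p>r$. Let $\xi_1,\dots,\xi_r$ be independent uniform signs with mean $\bar\xi$. Since $r$ is even and $|\bar\xi|\le1$,
$$\Pr[o=0]=\mathbb E\prod_{j:e_j=1}\xi_{h_j}=\mathbb E\,\bar\xi^{\,t}\le\mathbb E\,\bar\xi^{\,r}.$$
The last quantity is the probability that $r$ balls thrown into $r$ bins leave every bin even. In that event the balls can be paired so that partners share a bin. There are $1\cdot3\cdots(r-1)\le(r/2)^{r/2}$ pairings, and each succeeds with probability $r^{-r/2}$. Hence
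$$\Pr[h\text{ is bad}]\le2^{-r/2}=2^{-\lambda-1}.$$

*Leakage.* Fix $h,\alpha,\beta,\rho$, which also fixes $s$ and $Z$. The map $P\mapsto w$ is triangular and bijective, so $w$ is uniform on $V^v$. Given $P$, the list $u$ is uniform subject to $\sum_ju_j=Z-\sum_BU_B$, and each $U_B$ is a function of $(h,s,w)$. Moreover, $s$ is uniform and independent of $(h,\alpha,\beta)$.

The view can therefore be sampled from $(h,Z)$ by a procedure that does not depend on $e$. All inputs with $t=0$ give the same distribution. For $t>0$, the pair $(h,Z)$ is within $2^{-\lambda-1}$ of a uniform $h$ together with an independent uniform nonzero vector. The triangle inequality completes the proof. ∎

### 3.5 Protocols for Scrambled Order

In [14], scrambling hides which literals fail. It can also hide how many fail, if a small leakage is allowed.

**THEOREM 3.3.** *Let the attributes be binary.*

*(a) For $v=(3^d-1)/2$, there is a scrambled-order test with $O(v)$ bits of total communication whose error and leakage are $O(1/v)$.*

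*(b) Fix $c>0$, and allow a constant number of tokens per attribute, all scrambled together. For every $v$, there is then a test with $O(v)$ bits of total communication, zero error, and leakage at most $v^{-c}$.*

*Proof of (a).* Let $g_1,\dots,g_v$ represent the one-dimensional subspaces of $\mathbb F_3^d$. Choose a permutation $\pi$, signs $\rho_j$ and pads $P_i\in\mathbb F_3$, uniformly and independently. Use Lemma 3.1 to deliver $y_{\pi(j)}=P_{\pi(j)}+\rho_je_j$, and let $G$ also send $\sum_iP_ig_i$. Site $C$ accepts if
$$Z=\sum_iy_ig_i-\sum_iP_ig_i=\sum_{j:e_j=1}\rho_jg_{\pi(j)}$$
is zero.

The view is equivalent to $(y,Z)$, where $y$ is uniform and independent of $Z$. The distribution of $Z$ is invariant under $GL_d(\mathbb F_3)$, so all nonzero values are equally likely. It thus suffices to show that $\Pr[Z=0]=O(1/v)$ when $t>0$.

If $t\le v/2$, condition on all summands but one. The remaining summand is uniform on $2(v-t+1)\ge v$ vectors, which gives the bound.

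If $t>v/2$, note that a hyperplane contains fewer than $v/3$ of the $g_i$. Every nontrivial character of $\mathbb F_3^d$ is therefore nontrivial on more than $v/6$ summands. Averaging over the sign of each such summand contributes a factor $-1/2$. Fourier inversion gives $\Pr[Z=0]\le3^{-d}+2^{-v/6}$.

*Proof of (b).* Take a prime $v<p\le2v$ and a uniform nonzero $\alpha\in\mathbb F_p$. Let $N=O(1)$ be given by Theorem 2.1 with $n=v+1$ and $\sigma=c\log v$. For each $j$, split $\alpha$ into $N$ uniform shares and multiply them all by $(-1)^{e_j}$. Add $N$ uniform shares of $-v\alpha$. The shares sum to $-2t\alpha$, which is zero exactly when $t=0$.

Write each share as a sign times a magnitude in $\{0,\dots,(p-1)/2\}$, giving zero the positive sign. Sort the shares by magnitude, breaking ties at random. The magnitudes and the order depend only on $\omega$. Site $G$ sends the multiplicity of each magnitude in unary, using at most $N(v+1)+p$ bits. The signs are delivered by Lemma 3.1. Site $C$ recovers the shares and accepts if their sum is zero.

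The view can be sampled from the multiset of shares. For every $t>0$, the sum $-2t\alpha$ is uniform and nonzero. Given two inputs on which the rule fails, couple their values of $\alpha$ so that the sums agree. Theorem 2.1 then bounds the distance between the views by $v^{-c}$. ∎

## 4. COST ANALYSIS

### 4.1 Cost of the Protocols

For binary attributes, use Protocol 1 when $\lambda<v$. Otherwise, combine the first protocol of Section 2.1 with Lemma 3.1. In either case a public-order test costs $O(v\log\min\{v,\lambda\})$ bits.

The tests fit into the prediction phase of [14]. Suppose exactly one of $m$ rules fires, and classes have $\ell$ bits. Site $G$ puts the rules in a private random order, and the sites run an independent test on each with parameter $\lambda+\lceil\log m\rceil+1$. Site $G$ also sends each class under a pad shared with $D$.

Site $C$ adds a fresh mask to the padded class at the first accepted position. It sends the result and the position to $D$, and the mask to $G$. Site $D$ removes the pad and forwards the masked class to $G$.

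When all tests are correct, $D$ sees a uniform position and a uniform string, and $G$ sees a random sharing of the class. The view of $C$ is simulated by choosing a uniform firing position and sampling the tests on fixed inputs. Summing the errors and leakages over the tests gives error and simulation distance at most $2^{-\lambda}$, against any one site that follows the protocol. The total cost is
$$O\big(mv\log\min\{v,\lambda+\log m\}+m\ell\big).$$

### 4.2 An Inequality for Isolated Points

For fixed $\omega$, the possible messages of $D$ form a grid. Under a rule that specifies every attribute, $C$ must accept exactly one point of this grid. The next lemma shows that accepted messages are then rare. Privacy will show that they cannot be too rare.

**LEMMA 4.1.** *Let $\emptyset\ne A\subseteq X\subset\mathbb R^v$ be finite. Suppose that for each $a\in A$ there is a grid $H=H_1\times\dots\times H_v\subseteq X$ with all $|H_j|=K$ and $H\cap A=\{a\}$. Then*
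$$|X|^{1/v}\ge|A|^{1/v}+K-1 .$$

*Proof.* Order the monomials by degree and then lexicographically. Let $\Delta\subset\mathbb N^v$ consist of the exponents $d$ for which $y^d$, as a function on $X$, is not a linear combination of smaller monomials.

These monomials form a basis of $\mathbb R^X$, so $|\Delta|=|X|$. Multiplication by a monomial preserves the order, so $\Delta$ is down-closed. Put
$$\Delta_+=\{d\in\Delta: d_j\ge K-1\text{ for all }j\}.$$

Fix $a\in A$ and its grid $H$. For $g\in H_j$, let $c_j(g)=\prod_{g'\in H_j\setminus\{g\}}(g-g')^{-1}$. These weights are nonzero, and Lagrange interpolation gives $\sum_{g\in H_j}c_j(g)g^i=0$ for $0\le i\le K-2$. Define a functional on $\mathbb R^X$ by
$$\Lambda_a(f)=\sum_{y\in H}f(y)\prod_jc_j(y_j).$$

For $a'\in A$, the value of $\Lambda_a$ on the indicator of $a'$ is nonzero exactly when $a'=a$. The functionals are therefore linearly independent. Each vanishes on every basis monomial whose exponent is outside $\Delta_+$. Hence $|A|\le|\Delta_+|$.

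Let $U=\Delta_++[0,1]^v$, which has volume $|\Delta_+|$. Since $\Delta$ is down-closed,
$$U+[-(K-1),0]^v\subseteq\Delta+[0,1]^v .$$
Brunn–Minkowski now gives $|\Delta|^{1/v}\ge|\Delta_+|^{1/v}+K-1$. ∎

Equality holds for $A=\{1,\dots,s\}^v$ and $X=\{1,\dots,s+K-1\}^v$.

### 4.3 Lower Bound with Error and Leakage

Once error or leakage is allowed, the supports of the views need not be disjoint or equal. We instead apply Lemma 4.1 to the messages whose probability exceeds a threshold, and lower the threshold repeatedly.

**THEOREM 4.2.** *Let $q\ge2$ be an integer and $k=\lceil2q\log q\rceil$. If a public-order test with error $\delta$ and leakage $\varepsilon$ has $k$ alphabets of size at most $q$, then $\delta+\varepsilon>q^{-3k^2}$.*

*Proof.* Suppose that the first $k$ alphabets have size at most $q$ and that $\delta+\varepsilon\le q^{-3k^2}$. Fix the rule "$x=0$". For $T\subseteq\{1,\dots,k\}$, let $x^T$ be the record that is 1 on $T$ and 0 elsewhere.

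Put $a=(\tau_j(0,\omega))_{j\le k}$ and $b=(\tau_j(1,\omega))_{j\le k}$. Let $c_T$ agree with $b$ on $T$ and with $a$ elsewhere. The view on $x^T$ is $(W,c_T)$, where $W$ consists of $z$ and the remaining tokens, and does not depend on $T$.

Write SD for statistical distance. The expectation over $W$ of
$$\sum_T\Pr[C\text{ errs on }x^T\mid W]+\sum_{T\ne\emptyset}\mathrm{SD}\big(c_T\mid W,\ c_{\{1\}}\mid W\big) \tag{2}$$
is at most $\eta=2^k(\delta+\varepsilon)$. Fix a value of $W$ for which (2) is at most $\eta$. All probabilities below are conditional on this value.

Define
$$\theta_i=q^{-k}(2q^{k+1})^{-i},\qquad A_i=\{y:\Pr[a=y]\ge\theta_i\}.$$
Then $\emptyset\ne A_0\subseteq A_1\subseteq\cdots$, and $|A_i|\le q^k$ for all $i$. Since $k\ge4$, we have $2^{2k+1}q^{k(k+3)}\le q^{3k^2}$, and so
$$\theta_iq^{-k}\ge2\eta\qquad(0\le i\le k). \tag{3}$$
We show that $|A_{i+1}|\ge q|A_i|$ for $0\le i\le k$. This gives the contradiction $|A_{k+1}|\ge q^{k+1}$.

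*Correctness produces many messages.* For each $y\in A_i$, choose $y'$ with $\Pr[a=y,\ b=y']\ge\theta_iq^{-k}$. This event determines all the views, and by (3) its probability exceeds $\eta$. On this event, $C$ must therefore be correct for every $T$. It accepts $y$ and rejects $c_T$ for all $T\ne\emptyset$.

It follows that $y_j\ne y'_j$ for all $j$. Since every point of $A_i$ is accepted, the grid $\prod_j\{y_j,y'_j\}$ meets $A_i$ only in $y$. Let $X$ be the union of these grids. Identify the tokens with real numbers and apply Lemma 4.1 in dimension $k$ with $K=2$. As $|A_i|^{1/k}\le q$, we get
$$|X|\ge(1+1/q)^k|A_i|\ge2^{k/q}|A_i|\ge q^2|A_i|. \tag{4}$$

*Privacy places these messages next to $A_{i+1}$.* Let $u\in X\setminus A_i$. Then $\Pr[c_T=u]\ge\theta_iq^{-k}$ for some $T\ne\emptyset$. By (2) and (3),
$$\Pr[c_{\{1\}}=u]\ge\theta_iq^{-k}/2 .$$
The tuples $c_{\{1\}}$ and $a$ agree outside the first coordinate. So some $u'$ that agrees with $u$ outside that coordinate has $\Pr[a=u']\ge\theta_iq^{-k-1}/2=\theta_{i+1}$.

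Thus every point of $X$, including those of $A_i$, agrees outside the first coordinate with a point of $A_{i+1}$. Hence $|X|\le q|A_{i+1}|$, which together with (4) proves the claim. ∎

**COROLLARY 4.3.** *Let $v,\lambda\ge2$ be integers and $\mu=\min\{v,\lambda\}$. For binary attributes, the least total communication of a public-order test with error and leakage at most $2^{-\lambda}$ is $\Theta(v\log\mu)$. As $\mu\to\infty$, the cost to $D$ alone is at least $(\frac12-o(1))v\log\mu$.*

*Proof.* The upper bound is in Section 4.1. For large $\mu$, take $q=\lfloor\sqrt\mu/\log^2\mu\rfloor$. Then $k=o(v)$ and $3k^2\log q=O(\mu/\log\mu)$, so $\delta+\varepsilon\le2^{1-\lambda}\le q^{-3k^2}$. By Theorem 4.2, fewer than $k$ alphabets have size at most $q$. The cost to $D$ is therefore at least $(v-k)\log q$.

For bounded $\mu$, it suffices that every alphabet has two symbols. Otherwise two records with different outcomes would give the same view, forcing error at least $1/2$. ∎

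By Theorem 3.3(a), the public-order hypothesis cannot be dropped.

### 4.4 Lower Bound for Perfect Security

With no error and no leakage, we obtain the leading constant for every domain size and for both orders.

**THEOREM 4.4.** *Let $M=(K-1)v/\ln(Kv^2)$. Every test with one token per attribute, zero error and zero leakage, in public or scrambled order, costs $D$ at least $v\log M$ bits. In public order, $\omega$ must also take at least $M^{v-1}$ values. There is such a test that costs $D$ at most $v\log(2Kv)$ bits.*

*Proof.* The upper bound follows from the first protocol of Section 2.1 and Lemma 3.1.

For the lower bound, fix the rule "$x=0$" and a message $z$ that $G$ can send for it. Consider the strings $\omega$ that produce $z$. Let $X$ be the set of messages that $D$ sends under these strings, over all records. Let $A\subseteq X$ be those sent for $x=0$.

For each $\omega$ and $j$, the $K$ tokens $\tau_j(\cdot,\omega)$ are distinct. Otherwise two records would give the same message, and the rule testing equality with one of them would cause an error. Each $\omega$ under consideration therefore gives a grid in $X$ with sides of size $K$. By correctness, this grid meets $A$ only in its message for $x=0$.

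Put $S=|X|^{1/v}$. Lemma 4.1 gives $|A|\le(S-K+1)^v$, and hence
$$|X|/|A|\ge e^{(K-1)v/S}. \tag{5}$$

Now take $u\in X\setminus A$ and any $j$. Since there is no leakage, the view $(z,u)$ also occurs for the record with a single 1 in position $j$. Keep the string $\omega$ that produces this view, and change the record to 0. The result is a point of $A$ that differs from $u$ in one place.

Let $Q=(\prod_j|\Sigma_j|)^{1/v}$, so that $S\le Q$.

- In scrambled order, the alphabet has $Q$ symbols. Thus $|X|\le(1+v(Q-1))|A|\le vQ|A|$.
- In public order, the differing place is $j$. Thus $X_{-j}=A_{-j}$ for every $j$. Loomis–Whitney gives $|X|^{v-1}\le|A|^v$, that is, $|X|\le S|A|$.

In both cases, (5) yields $Q\ln(vQ)\ge(K-1)v$. If $Q\le Kv$, this gives $Q\ge M$. If $Q>Kv$, the same conclusion is immediate.

In public order, (5) also yields $S\ln S\ge(K-1)v$, so $S\ge M$ by the same argument. The number of values of $\omega$ is at least $|A|\ge S^{v-1}\ge M^{v-1}$. ∎

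For the $n$-bit attributes of [14], the optimal average token length under perfect security is thus $n+\log v$, up to an additive $O(\log(n+\log v))$.

## 5. CONCLUSIONS

The number of satisfied literals can be hidden from the third site. For binary attributes in public order, error and leakage $2^{-\lambda}$ cost $\Theta(\log\min\{v,\lambda\})$ bits per attribute. The scrambling used in [14] brings this down to a constant when inverse polynomial leakage is acceptable. With one token per attribute, it gives no asymptotic saving for perfect security.

The lower bounds concern information-theoretic privacy and separately encoded attributes, and we have not treated the check for forbidden rules. Three questions remain open.

- For $\lambda\le v$, we place the optimal token length in public order between about $\frac12\log\lambda$ and $5\log\lambda$. What is the right constant?
- Does Corollary 4.3 still hold if the error is $2^{-\lambda}$ but the leakage is a small constant?
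- Can several scrambled tokens per attribute achieve perfect security with $O(v)$ bits?
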